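\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\tR}{\widetilde{R}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Linear Rates under Non-Uniform Smoothness by Counting Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a fixed stepsize converges sublinearly to a flat minimizer.
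Berahas, Roberts and Roosta proved that stepsizes taken from a local first-order smoothness oracle give a global linear rate for a class of compositions $h\circ g$ with arbitrarily flat minima.
We give a short proof of their theorem under its original hypotheses.
The objective gap, the gradient norm and the oracle scale as three consecutive powers of the radius chosen by the method, so every step removes a fixed fraction of the gap.
The same count applies to $\ell_{2p}$ regression, where it gives a linear rate for every consistent linear system, with no restriction on the condition number.
\end{abstract}

\section{Introduction}
Our setting is the unconstrained problem
\begin{align}
    \min_{x\in\R^d} f(x),
\end{align}
for a smooth objective whose Hessian may vanish at the solution, as it does for $f(x)=\|x\|^4$.
On such problems gradient descent needs stepsizes that grow as the solution is approached.
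Berahas, Roberts and Roosta~\cite{BRR} obtain them from a \emph{local first-order smoothness oracle} (LFSO), which bounds the curvature of $f$ on a ball of radius $R_k$ about the iterate $x_k$.
Their main result~\cite[Theorem~4.5]{BRR} is a global linear rate for $f=h\circ g$, where $g$ is a smooth Polyak--\L{}ojasiewicz (PL) function and $h$ is convex with $h'(t)=\Theta(t^p)$ near zero.
A second result~\cite[Theorem~5.3]{BRR} treats $\|Ax-b\|_{2p}^{2p}$ when the condition number of $A$ is close to one.

The proof of the main result in~\cite{BRR}, which is the only one we know, analyzes the iteration twice.
It first establishes descent for $f$.
It then rewrites the method as gradient descent on $g$, confines the effective stepsizes to a compact subinterval of the stable range, proves a PL theorem for variable stepsizes, and transfers the rate back to $f$.
Regression is handled by a separate perturbation argument.

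Another route to linear rates is to compare the decrease in one step with the remaining objective gap.
This idea is due to Polyak~\cite{Polyak} (see also~\cite{KNS}), and its extensions to flat minima are the work closest to ours.
Wilson, Mackey and Wibisono~\cite[Theorem~3]{WMW} obtain a linear rate when the decrease is at least, and the gap at most, a constant multiple of $\|\grad f(x_k)\|^{q/(q-1)}$.
Mei et al.~\cite[Theorem~1]{Mei} obtain one by matching the exponent of a non-uniform smoothness coefficient to a \L{}ojasiewicz exponent.
Neither result covers the LFSO method as it stands.
The first takes the decrease as a hypothesis, and the second requires a quadratic bound on all of $\R^d$, which $\|x\|^4$ does not satisfy.

In this note we apply their exponent-matching idea to the LFSO method, measuring every quantity in powers of the method's own radius.
For a suitable $q$, the gap, gradient and oracle have orders $R_k^q$, $R_k^{q-1}$ and $R_k^{q-2}$.
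The guaranteed decrease therefore has order $(R_k^{q-1})^2/R_k^{q-2}=R_k^q$, the same as the gap, and no analysis of gradient descent on $g$ is needed.
Section~\ref{sec_conv} makes this count precise, and Section~\ref{sec_comp} deduces the main theorem.
Section~\ref{sec_reg}, which is not needed for that proof, uses the same count to recover and extend the regression result.
The proofs rely only on elementary calculus and linear algebra.

\section{Algorithmic Framework}
We begin by recalling the oracle and the method of~\cite{BRR}.
Norms without a subscript are Euclidean or spectral.

\begin{definition}
    An LFSO for $f\in C^1(\R^d)$ is a map $L:\R^d\times(0,\infty)\to[0,\infty)$, non-decreasing in its second argument, such that
    \begin{align}
        |f(y)-f(x)-\grad f(x)^T(y-x)| \leq \frac{L(x,R)}{2}\|y-x\|^2
        \qquad\text{whenever } \|y-x\|\leq R. \label{eq_lfso}
    \end{align}
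\end{definition}

By Taylor's theorem, \eqref{eq_lfso} holds if $f$ is $C^2$ and $\|\grad^2 f(y)\|\leq L(x,R)$ whenever $\|y-x\|\leq R$.
Algorithm~\ref{alg} enlarges a trial radius, if necessary, so that \eqref{eq_lfso} applies to the step it takes.

\begin{algorithm}[ht]
\caption{The LFSO gradient method of~\cite{BRR}.}
\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$ and $\eta>0$.
\For{$k=0,1,2,\ldots$}
    \State Select a trial radius $R_k>0$.
    \State $\tR_k := \max\{R_k,\ \eta\|\grad f(x_k)\|/L(x_k,R_k)\}$.
    \State $x_{k+1} := x_k-\eta\grad f(x_k)/L(x_k,\tR_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

In both applications below, $R_k$ and $L(x_k,R_k)$ are positive unless $x_k$ is a global minimizer.
In that event the method stops, having converged in finitely many steps, so we assume throughout that they are positive for all $k$.

For non-negative sequences we write $a_k\lesssim b_k$ if $a_k\leq Cb_k$ for all $k\geq0$, and $a_k\asymp b_k$ if also $b_k\lesssim a_k$.
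The constant $C$ may depend on the problem, on $x_0$ and on fixed parameters, but not on $k$.
We say that $a_k\to0$ \emph{Q-linearly} if $a_{k+1}\leq\rho a_k$ for all $k$, and \emph{R-linearly} if $a_k\lesssim\rho^k$, for some $\rho\in(0,1)$.

\section{Convergence Analysis} \label{sec_conv}
This section contains two lemmas.
The first is the usual descent estimate, in the form given in~\cite[Lemma~3.2]{BRR}, and we include its proof.
The second is the count of powers.

\begin{assumption} \label{ass_basic}
    The map $L$ is an LFSO for $f\in C^1(\R^d)$, the value $f^*:=\inf f$ is finite, and $0<\eta<2$.
\end{assumption}

We denote the objective gap by $\Delta_k:=f(x_k)-f^*\geq0$.

\begin{lemma} \label{lem_descent}
    Under Assumption~\ref{ass_basic}, every step of Algorithm~\ref{alg} satisfies
    \begin{align*}
        \Delta_k-\Delta_{k+1} \geq \eta\left(1-\frac{\eta}{2}\right)\frac{\|\grad f(x_k)\|^2}{L(x_k,\tR_k)}.
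    \end{align*}
\end{lemma}
\begin{proof}
    As $L(x_k,\tR_k)\geq L(x_k,R_k)$, the step has length at most $\eta\|\grad f(x_k)\|/L(x_k,R_k)\leq\tR_k$.
    Now substitute $(x,y,R)=(x_k,x_{k+1},\tR_k)$ in \eqref{eq_lfso}.
\end{proof}

\begin{lemma} \label{lem_powers}
    Let Assumption~\ref{ass_basic} hold, and suppose there is $q\geq2$ such that, for each fixed $\lambda\geq1$,
    \begin{align}
        \Delta_k\lesssim R_k^{q}, \qquad
        \|\grad f(x_k)\|\asymp R_k^{q-1}, \qquad
        L(x_k,\lambda R_k)\asymp R_k^{q-2}. \label{eq_powers}
    \end{align}
    Then $\tR_k\lesssim R_k$, $\Delta_k\to0$ Q-linearly, and $\|\grad f(x_k)\|\to0$ R-linearly.
\end{lemma}
\begin{proof}
    The case $\lambda=1$ gives $\|\grad f(x_k)\|/L(x_k,R_k)\asymp R_k$, so $\tR_k\leq\lambda R_k$ for some fixed $\lambda\geq1$.
    With this $\lambda$ we get $L(x_k,\tR_k)\leq L(x_k,\lambda R_k)\lesssim R_k^{q-2}$, and Lemma~\ref{lem_descent} yields
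    \begin{align*}
        \Delta_k \;\geq\; \Delta_k-\Delta_{k+1} \;\gtrsim\; \frac{R_k^{2q-2}}{R_k^{q-2}} \;=\; R_k^q \;\gtrsim\; \Delta_k.
    \end{align*}
    All terms in this chain are therefore comparable.
    In particular, $\Delta_{k+1}\leq(1-c)\Delta_k$ for some $c\in(0,1)$, and $\|\grad f(x_k)\|\asymp R_k^{q-1}\asymp\Delta_k^{(q-1)/q}$.
\end{proof}

\begin{remark} \label{rem_variant}
    As in~\cite[Remark~3.5]{BRR}, one may replace $\|\grad f(x_k)\|$ by an upper bound $C_k$ in the definition of $\tR_k$.
    Both proofs remain valid provided $C_k\lesssim\|\grad f(x_k)\|$.
\end{remark}

\section{Global Rates for Compositions of Functions} \label{sec_comp}
We turn to the main theorem.
Its hypotheses are those of~\cite[Assumption~4.1]{BRR}.

\begin{assumption} \label{ass_comp}
    We have $f=h\circ g$, and there are constants $L_g,\mu_g>0$ and $p\geq1$ such that:
    \begin{itemize}
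        \item $g\in C^2(\R^d)$ has an $L_g$-Lipschitz gradient, attains the minimum value $0$, and satisfies the PL inequality $\|\grad g(x)\|^2\geq2\mu_g\,g(x)$ for all $x$;
        \item $h\in C^2([0,\infty))$ is strictly increasing and strictly convex, has a non-decreasing second derivative, and satisfies $h'(t)=\Theta(t^p)$ as $t\to0^+$.
    \end{itemize}
\end{assumption}

It follows that $f^*=h(0)$ and that $h'>0$ on $(0,\infty)$.
Taylor's theorem gives $0\leq g(x-\grad g(x)/L_g)\leq g(x)-\|\grad g(x)\|^2/(2L_g)$, and so
\begin{align}
    2\mu_g\,g(x)\leq\|\grad g(x)\|^2\leq2L_g\,g(x). \label{eq_g}
\end{align}
The oracle of~\cite[eq.~(4.2)]{BRR} can be written as
\begin{align}
    L(x,R)=2\mu_g\,u\,h''(u)+L_g\,h'(u),
    \qquad\text{where}\quad u=\frac{(L_gR+\|\grad g(x)\|)^2}{2\mu_g}. \label{eq_oracle_comp}
\end{align}
To see that it is an LFSO, let $\|y-x\|\leq R$.
Then $\|\grad g(y)\|^2\leq2\mu_g u$, and hence $g(y)\leq u$.
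Since $h'$ and $h''$ are non-negative and non-decreasing, $L(x,R)$ is non-decreasing in $R$ and bounds the norm of $\grad^2f=h''(g)\grad g\grad g^T+h'(g)\grad^2g$ at $y$.

\begin{theorem}[{\cite[Theorem~4.5]{BRR}}] \label{thm_main}
    Under Assumption~\ref{ass_comp}, run Algorithm~\ref{alg} from any $x_0\in\R^d$ with the oracle \eqref{eq_oracle_comp}, the radii $R_k=\|\grad g(x_k)\|$ and any $\eta\in(0,2)$.
    Then $\|\grad f(x_k)\|$ converges to zero R-linearly.
\end{theorem}
\begin{proof}
    By Lemma~\ref{lem_descent}, $f(x_k)$ is non-increasing, and hence so is $g(x_k)$.
    By \eqref{eq_g} we have $g(x_k)\asymp R_k^2$, so $R_k$ is bounded.

    The function $h'(t)/t^p$ is continuous and positive for $t>0$, and is $\Theta(1)$ as $t\to0^+$.
    It therefore lies between two positive constants on each bounded interval $(0,T]$.
    Hence every sequence $t_k\asymp R_k^2$ satisfies
    \begin{align*}
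        h'(t_k)\asymp R_k^{2p}
        \qquad\text{and}\qquad
        0\leq t_k\,h''(t_k)\leq h'(2t_k)-h'(t_k)\lesssim R_k^{2p},
    \end{align*}
    where we used that $h''$ is non-decreasing.
    Fix $\lambda\geq1$, and apply this to the sequences $g(x_k)$ and $u_k:=(\lambda L_g+1)^2R_k^2/(2\mu_g)$.
    Using the convexity of $h$ in the first line, we obtain
    \begin{align*}
        \Delta_k &= h(g(x_k))-h(0)\leq g(x_k)\,h'(g(x_k))\asymp R_k^{2p+2}, \\
        \|\grad f(x_k)\| &= h'(g(x_k))\,R_k\asymp R_k^{2p+1}, \\
        L(x_k,\lambda R_k) &= 2\mu_g\,u_k\,h''(u_k)+L_g\,h'(u_k)\asymp R_k^{2p}.
    \end{align*}
    This is \eqref{eq_powers} with $q=2p+2$, so Lemma~\ref{lem_powers} applies.
\end{proof}

Besides the descent lemma and the oracle, two devices here come from~\cite{BRR}: the bound on $t\,h''(t)$ by $h'(2t)$, and the use of compactness to control $h'$ away from zero.
The variable-stepsize PL theorem (their Lemma~4.2), the transfer from $g$ to $f$ (their Corollary~4.3) and the two stepsize bounds that occupy their main proof (their (4.3) and (4.4)) are no longer required.
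Their radius estimate (their Lemma~4.4) is replaced by the first sentence of the proof of Lemma~\ref{lem_powers}.

\begin{remark}
    The proof also shows that $f(x_k)-f^*\to0$ Q-linearly.
    Since $\|x_{k+1}-x_k\|\leq\tR_k\lesssim\Delta_k^{1/q}$, the iterates themselves converge R-linearly to a global minimizer.
    The argument works equally well for any radii $R_k\asymp\|\grad g(x_k)\|$.
\end{remark}

\section{Global Rate for Linear Regression} \label{sec_reg}
Our second application is the objective
\begin{align}
    f(x)=\|Ax-b\|_{2p}^{2p}, \label{eq_reg}
\end{align}
where $p$ is a positive integer, $A\in\R^{n\times d}$ and $b\in\R^n$.

\begin{assumption} \label{ass_reg}
    The matrix $A$ is nonzero and the system $Ax=b$ has a solution.
\end{assumption}

With $r=Ax-b$ and powers of vectors taken entrywise,
\begin{align*}
    \grad f(x)=2pA^Tr^{2p-1}, \qquad \grad^2f(x)=2p(2p-1)A^T\operatorname{diag}(r^{2p-2})A.
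\end{align*}
Let $a$ be the largest Euclidean norm of a row of $A$.
For $\|y-x\|\leq R$ we have $\|Ay-b\|_\infty\leq\|r\|_\infty+aR$, so by convexity of $t\mapsto t^{2p-2}$,
\begin{align}
    \|\grad^2f(y)\| &\leq 2p(2p-1)\|A\|^2\,(\|r\|_\infty+aR)^{2p-2} \nonumber \\
    &\leq 2p(2p-1)\|A\|^2\,2^{2p-3}\left[\|r\|_\infty^{2p-2}+(aR)^{2p-2}\right] =: L(x,R). \label{eq_oracle_reg}
\end{align}
Thus $L$ is an LFSO, and it is the one used in~\cite[eq.~(5.3)]{BRR}.
We write $r_k:=Ax_k-b$.

\begin{theorem} \label{thm_reg}
    Under Assumption~\ref{ass_reg}, run Algorithm~\ref{alg} on \eqref{eq_reg} from any $x_0\in\R^d$ with the oracle \eqref{eq_oracle_reg}, the radii $R_k=\|r_k\|_\infty$ and any $\eta\in(0,2)$.
    Then $\|r_k\|_{2p}\to0$ Q-linearly, and hence $r_k\to0$ R-linearly in every norm.
\end{theorem}
\begin{proof}
    From the definitions, $\Delta_k=f(x_k)\asymp R_k^{2p}$ and $L(x_k,\lambda R_k)\asymp R_k^{2p-2}$ for each fixed $\lambda\geq1$, while
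    \begin{align*}
        \|\grad f(x_k)\|\leq C_k:=2p\sqrt{n}\,\|A\|\,R_k^{2p-1}.
    \end{align*}
    For the matching lower bound, note that $r_k$ lies in the range of $A$, so $AA^\dagger r_k=r_k$, where $A^\dagger$ is the pseudoinverse.
    Therefore
    \begin{align*}
        R_k^{2p}\leq2p\,f(x_k)=\grad f(x_k)^TA^\dagger r_k\lesssim\|\grad f(x_k)\|\,R_k.
    \end{align*}
    Lemma~\ref{lem_powers} now applies with $q=2p$, and $\|r_k\|_{2p}=\Delta_k^{1/(2p)}$.
\end{proof}

The computations in~\cite[Section~5]{BRR} use $C_k$ in place of $\|\grad f(x_k)\|$ to define $\tR_k$.
By Remark~\ref{rem_variant}, the results of this section hold for that variant too.

Under a conditioning hypothesis, \cite[Theorem~5.3]{BRR} gives Q-linear convergence in the Euclidean norm.
Q-linear convergence depends on the norm, so we recover this statement as well.
The splitting of $r_{k+1}$ in the proof is taken from~\cite{BRR}.

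\begin{corollary}
    In Theorem~\ref{thm_reg}, suppose also that $\eta\leq1$ and that $A$ has rank $n$, with singular values $\sigma_1\geq\cdots\geq\sigma_n>0$ satisfying $(1-1/n)(\sigma_1/\sigma_n)^4<1$.
    Then $\|r_k\|\to0$ Q-linearly.
\end{corollary}
\begin{proof}
    Put $v_k:=r_k^{2p-1}/R_k^{2p-2}$ and $\tau_k:=2p\eta R_k^{2p-2}/L(x_k,\tR_k)$, so that
    \begin{align*}
        r_{k+1}=r_k-\tau_kAA^Tv_k=(I-\tau_kAA^T)r_k+\tau_kAA^T(r_k-v_k).
    \end{align*}
    We have $\tau_k\leq1/\sigma_1^2$ by \eqref{eq_oracle_reg}, and $\tau_k\gtrsim1$ because $\tR_k\lesssim R_k$.
    Subtracting $v_k$ from $r_k$ cancels an entry of largest modulus and increases the modulus of no entry.
    Hence $\|r_k-v_k\|^2\leq\|r_k\|^2-R_k^2\leq(1-1/n)\|r_k\|^2$, and
    \begin{align*}
        \|r_{k+1}\|\leq\left[1-\tau_k\left(\sigma_n^2-\sigma_1^2\sqrt{1-1/n}\right)\right]\|r_k\|.
    \end{align*}
    The coefficient of $\tau_k$ in parentheses is positive by hypothesis.
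\end{proof}

For general $A$ the Euclidean residual need not decrease at every step.
Take $p=2$, $A=\left(\begin{smallmatrix}1&0\\-4&1\end{smallmatrix}\right)$ and $r_0=(2,1)^T$.
Then $r_0^TAA^Tr_0^3=-7$, so any positive stepsize gives $\|r_1\|>\|r_0\|$.
This is why Theorem~\ref{thm_reg} is stated in the $\ell_{2p}$ norm.

\section{Conclusions and Future Work}
The global linear rate of the LFSO method follows from one descent inequality and the three scaling relations \eqref{eq_powers}.
For compositions this proves the theorem of~\cite{BRR} without a convergence analysis for the inner function.
For regression it gives a linear rate with no hypothesis on rank or conditioning, and for all $\eta\in(0,2)$.

We have not tried to optimize the constants.
Another limitation is that \eqref{eq_powers} involves a single exponent, whereas an objective such as $x_1^2+x_2^4$ grows at different orders in different directions.
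Adaptive stepsizes achieve near-linear local rates on problems of that kind~\cite{DD}, and it would be interesting to know whether a direction-dependent oracle can do the same.

\begin{thebibliography}{9}

\bibitem{BRR}
{\sc A.~S. Berahas, L.~Roberts, and F.~Roosta},
{\em Non-uniform smoothness for gradient descent},
Transactions on Machine Learning Research (2024).
Numbered references and comparisons are to the November 2023 version, arXiv:2311.08615.

\bibitem{DD}
{\sc D.~Davis and D.~Drusvyatskiy},
{\em A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity},
arXiv:2604.13393, 2026.

\bibitem{KNS}
{\sc H.~Karimi, J.~Nutini, and M.~Schmidt},
{\em Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition},
in ECML PKDD, 2016. arXiv:1608.04636.

\bibitem{Mei}
{\sc J.~Mei, Y.~Gao, B.~Dai, C.~Szepesv\'ari, and D.~Schuurmans},
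{\em Leveraging non-uniformity in first-order non-convex optimization},
in International Conference on Machine Learning, 2021. arXiv:2105.06072.

\bibitem{Polyak}
{\sc B.~T. Polyak},
{\em Gradient methods for the minimisation of functionals},
USSR Computational Mathematics and Mathematical Physics, 3 (1963), pp.~864--878.

\bibitem{WMW}
{\sc A.~C. Wilson, L.~Mackey, and A.~Wibisono},
{\em Accelerating rescaled gradient descent: Fast optimization of smooth functions},
in Advances in Neural Information Processing Systems, 2019. arXiv:1902.08825.

\end{thebibliography}

\end{document}
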